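# Sampled Cut Canceling: Minimum Cost Flow with Real Costs and Polynomially Bounded Integer Capacities in Almost-Linear Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm for minimum cost flow whose operation count does not depend on the costs. On a network with $m$ arcs, arbitrary real costs, and integer bounds of absolute value at most $U$, it finds an optimal flow and optimal node potentials in $m^{1+o(1)}\log U$ expected arithmetic operations. The answer is always correct.

In particular, the assignment problem with real costs has a randomized strongly polynomial algorithm with expected time $m^{1+o(1)}$. The best earlier bound that we know for it is the $O(n(m+n\log n))$ of the Hungarian method, where $n$ is the number of nodes.

The algorithm cancels relaxed positive cuts by changing one sampled arc at a time. It sees the costs only through sparse approximate reduced cost vectors, whose total support over all scaling phases is almost linear.

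**Key words:** minimum cost flow, assignment problem, strongly polynomial algorithm, cut canceling, scaling

## 1 Introduction

Two kinds of running time bounds are known for the Minimum-Cost Flow (MCF) problem and its special case, the assignment problem. Bounds that may grow with the number of digits in the costs are now almost linear in the size of the network. Bounds that hold for all costs have stayed at roughly one shortest path computation per node or per arc.

Shigeno, Iwata, and McCormick (2000) meet the second kind of bound twice. Their generic cycle canceling algorithm solves an assignment problem in each iteration, and the strongly polynomial bound available for this is $O(n\,\mathrm{SP})$. Here $\mathrm{SP}=O(m+n\log n)$ is the time for Dijkstra's algorithm. Their fastest cut canceling algorithm accepts arbitrary costs and takes $O(m\,\mathrm{SP}\log U)$ time. This paper removes the factor SP from the latter bound, up to $m^{o(1)}$, and so also makes the former almost linear.

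**Theorem 1.1** *Consider MCF on a connected network with $m$ arcs and real costs, whose bounds and supplies are integers of absolute value at most $U\ge 2$. A randomized algorithm either reports correctly that the problem is infeasible, or returns an optimal integral flow and optimal node potentials. Its expected number of operations is $m^{1+o(1)}\log U$.*

**Corollary 1.2** *The following problems, with arbitrary real costs, can be solved in randomized strongly polynomial expected time $m^{1+o(1)}$:*

- *the assignment problem and maximum weight bipartite matching;*
- *finding a most negative node-disjoint family of cycles;*
- *MCF and transportation problems with integer capacities and supplies of size $m^{O(1)}$;*
- *negative cycle detection and single-source shortest paths.*

### 1.1 Why Are Real Costs Harder?

We count arithmetic operations, comparisons, and random bits at unit cost. Costs are never rounded, and we do not read their digits. For rational input, all intermediate numbers have polynomial size.

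A fast algorithm for small integer costs does not directly give a fast algorithm in this model. Solving a rounded problem fixes the flow on at least one arc, as in Tardos (1985), but it may fix very few. The cycles that remain can then have costs much smaller than the costs of their arcs. To see the next significant digits one must change the node potentials, which can change every reduced cost. There can be linearly many such scales, and they cannot be read off from the sizes of the input costs. An almost-linear algorithm therefore cannot afford to look at all arcs at each scale.

### 1.2 A Survey of Earlier Bounds

Table 1 lists the most relevant results. For integer costs, $C$ is the largest absolute cost.

| Problem | Source | Time | Costs |
|---|---|---|---|
| Assignment | Kuhn (1955); Fredman and Tarjan (1987) | $O(n\,\mathrm{SP})$ | real |
| Assignment | Gabow and Tarjan (1989) | $O(\sqrt n\,m\log(nC))$ | integer |
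| MCF | Edmonds and Karp (1972); Shigeno et al. (2000) | $O(m\,\mathrm{SP}\log U)$ | real |
| MCF, real capacities | Orlin (1993) | $O(m\,\mathrm{SP}\log n)$ | real |
| MCF | Chen et al. (2022) | $m^{1+o(1)}\log U\log C$ | integer |
| MCF | arXiv:2612.21496 (2026) | $m\log^{O(1)}(n+U+C)$ | integer |
| Assignment | this paper | $m^{1+o(1)}$ | real |
| MCF | this paper | $m^{1+o(1)}\log U$ | real |

*Table 1: Running times. The last four algorithms are randomized.*

Cut canceling was formalized by Hassin (1983). Van den Brand et al. (2024) made a form of it run in almost-linear time for polynomially bounded integer data. Their dynamic tree representation of cuts is the main tool that we import. Haeupler, Jiang, and Saranurak (2026) give a combinatorial, weakly polynomial algorithm that is almost linear on dense graphs.

For real data, recent progress has concerned special cases. Fineman (2024) broke the $O(mn)$ bound for shortest paths with negative real lengths. Huang, Jin, and Quanrud (2025) improved his bound, and Khanna and Song (2026) and Li, Li, and Zhang (2026) reached $n^{2+o(1)}$. That line of work is moving quickly, and we claim no priority for the shortest path item of Corollary 1.2. It does not speed up the Hungarian method, whose shortest path problems already have non-negative lengths. Dadush et al. (2025) treat maximum flow with real capacities.

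### 1.3 Overview of Our Algorithm

The algorithm keeps a vector $x$ strictly between the bounds. It gives each arc a weight $w_e$, roughly the distance from $x_e$ to the nearer bound. If it finds a cut that is positive for the relaxed bounds $x\pm\varepsilon w$, it samples one arc of the cut and moves its flow. Otherwise $x$ nearly satisfies conservation, and it samples an arc according to weight times reduced cost.

The second kind of step makes progress if the reduced costs in use have weighted $\ell_1$ norm not much larger than that of the optimal reduced costs $c^*$. We do not know $c^*$, but it never changes. We use this in two ways.

First, at each scale we replace the costs by a sparse vector that is equivalent up to a negligible error. Its support is at most $m^{o(1)}$ times the number of arcs for which $|c^*_e|$ is near that scale. Each arc is near the scale in only $O(\log^2 m)$ phases.

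Second, within a phase we keep the norm small by a hierarchy of corrections. Each correction uses only arcs whose weights were constant during a preceding time window. Its norm can therefore be charged to progress that has already been made.

These two constructions are the new part of the paper. The other ingredients have earlier sources:

- Taking almost-linearly many small $\ell_1$ steps, measured against a hidden witness, comes from Chen et al. (2022).
- Updating one sampled coordinate goes back to Grigoriadis and Khachiyan (1995).
- Charging work to arcs near the current scale follows Orlin (1993).
- Lemma 3.1 adapts the constructions of Räcke (2008) and Madry (2010).

Section 2 introduces the sampled steps. Section 3 shows how to compute good reduced costs in time proportional to the number of arcs involved. Section 4 develops a scaling phase, and Section 5 proves Theorem 1.1. Section 6 discusses limitations.

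## 2 The Basics of Sampled Cut Canceling

Let $G=(N,A)$ have costs $c$ and bounds $l\le u$. Supplies can be modeled by arcs with equal bounds, so we minimize $\langle c,x\rangle$ over circulations $x$ with $l\le x\le u$. We may assume that there are no loops, that $n\le m$, and that $m$ is large. **Until Section 5.3, the problem is feasible and all bounds are integers in $[-m,m]$.**

For node potentials $y$, put $(\nabla y)_{ij}=y_i-y_j$. For $S\subseteq N$, let $\chi_S$ be its indicator vector and $\partial S$ the set of arcs crossing it. For the analysis, fix an integral optimal circulation $x^*$ and optimal reduced costs $c^*=c+\nabla\pi^*$. Thus
$$c^*_e>0\Rightarrow x^*_e=l_e,\qquad c^*_e<0\Rightarrow x^*_e=u_e. \tag{1}$$

An arc is either *free* or *fixed* at one of its bounds. It is fixed *correctly* if that bound is $x^*_e$. The set $F$ of free arcs starts as $\{e:l_e<u_e\}$ and only shrinks. Cost vectors and inner products are restricted to $F$. We write $v\equiv s$ if $v-s=\nabla y$ on $F$ for some $y$.

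We use parameters $\varepsilon$ and $\eta$, both $m^{-o(1)}$, where $\eta$ is the largest power of two not exceeding $\varepsilon/18$. The value of $\varepsilon$ is chosen in Section 5.2.

### 2.1 Pushing an Arc

Each free arc has a state $t_e$, initially zero. Put
$$q_e=\frac{1}{2/(u_e-l_e)+|t_e|}.$$
The *weight* $w_e$ is the power of two with $w_e\le q_e<2w_e$. Let $\bar q_e$ be $q_e$ rounded down to a multiple of $\eta w_e$. Set $x_e=l_e+\bar q_e$ if $t_e\ge0$, and $x_e=u_e-\bar q_e$ otherwise.

To *push* $e$ up or down is to add $\eta/w_e$ or $-\eta/w_e$ to $t_e$. We fix $e$ at $l_e$ once $t_e>m^3$, and at $u_e$ once $t_e<-m^3$. Every free arc satisfies
$$1/(4m^3)\le w_e\le m,\qquad l_e+w_e\le x_e\le u_e-w_e. \tag{2}$$
Write $\|v\|_R=\sum_{e\in R}w_e|v_e|$ and $\|v\|=\|v\|_F$. By (1) and (2),
$$\langle c^*,x-x^*\rangle\ge\|c^*\|. \tag{3}$$

We measure progress by $\Psi=\sum_e\psi_e(t_e)$, where fixed arcs keep their last state and
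$$\psi_e(t)=(x^*_e-l_e)\,t^+ +(u_e-x^*_e)\,t^- -\ln\bigl(1+(u_e-l_e)|t|/2\bigr).$$
Initially $\Psi=0$. Since always $|t_e|\le 2m^3$, each logarithm is at most $5\ln m$. With $\Lambda=5m\ln m$, the integrality of $x^*$ gives
$$\Psi+\Lambda\ge0,\quad\text{and}\quad \Psi+\Lambda\ge m^3\text{ if some arc is fixed incorrectly.} \tag{4}$$

A *random push along* a vector $p$ is a random operation that pushes at most one arc and satisfies
$$\Pr[e\text{ is pushed up}]-\Pr[e\text{ is pushed down}]=w_ep_e\qquad(e\in F).$$

**Lemma 2.1** *A random push along $p$ changes $\Psi$ in expectation by at most $-\eta\langle p,x-x^*\rangle+9\eta^2$.*

**Proof:** The derivative $\psi_e'(t_e)$ differs from $x^*_e-x_e$ only by the rounding error, which is at most $\eta w_e$. Also $\psi_e''=q_e^2$. During a push $q_e$ at most doubles, so it stays below $4w_e$. By Taylor's theorem, a push up or down changes $\psi_e$ by at most $\pm\eta(x^*_e-x_e)/w_e+\eta^2+8\eta^2$. Now take expectations. ∎

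### 2.2 Cut Trees

Let $T$ be a tree whose node set contains $N$. Orient its edges arbitrarily. For an edge $g$, let $S_g$ be the set of nodes of $N$ on its tail side. An arc *crosses* $g$ if it lies in $\partial S_g$.

We quote the deterministic dynamic tree cut sparsifier of van den Brand et al. (2024), together with the layered graph that they maintain to detect changed edges. We weaken all their subpolynomial factors to a single one.

**Theorem 2.2 (van den Brand et al.)** *Let an undirected graph on $N$, with $O(m)$ edges and weights $w$ between $m^{-O(1)}$ and $m^{O(1)}$, undergo edge insertions and deletions. For some $\gamma_0=m^{o(1)}$, a deterministic algorithm explicitly maintains the following, in total time $m^{1+o(1)}$ for $m$ updates.*

*(a) A tree $T$ containing $N$, with capacities $\mathrm{cap}(g)$. For every $S\subseteq N$, the minimum capacity of a cut of $T$ separating $S$ from $N\setminus S$ lies between $w(\partial S)$ and $\gamma_0w(\partial S)$.*

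*(b) A layered acyclic digraph with a top node for each tree edge and a bottom node for each graph edge, in which at most $\gamma_0$ directed paths end at any node. The graph edges reachable from the top node of $g$ include all those crossing $g$, and have total weight at most $\gamma_0\,\mathrm{cap}(g)$.*

Restarting after every $m$ updates gives amortized update time $m^{o(1)}$ for longer sequences. We use the theorem in the following form.

**Lemma 2.3** *For some $\gamma=m^{o(1)}$, we can maintain a* cut tree *$T$ for a changing arc set $O$ with such weights, in amortized time $m^{o(1)}$ per operation, with these properties.*

1. *$\mathrm{cap}(g)\ge w(O\cap\partial S_g)$ for every tree edge $g$.*
2. *Every $S\subseteq N$ is separated from $N\setminus S$ by tree edges of total capacity at most $\gamma\, w(O\cap\partial S)$.*
3. *Every $y\in\mathbb R^N$ extends to the nodes of $T$ so that $\sum_g\mathrm{cap}(g)|(\nabla y)_g|\le\gamma\|\nabla y\|_O$.*
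4. *An operation* Sample$(g)$ *returns each arc $e\in O\cap\partial S_g$ with probability exactly $w_e/\mathrm{cap}(g)$, and otherwise returns nothing.*

**Proof:** To keep the graph connected, add a spanning star whose total weight, multiplied by $\gamma_0$, is below the smallest possible arc weight. A tree edge with capacity below that smallest weight is crossed by no arc of $O$, and we reset its capacity to zero. Multiply the other capacities by $\gamma_0^2$. Properties 1 and 2 hold with $\gamma=2\gamma_0^3$.

For Property 3, write $y$ as a constant plus a non-negative combination of the indicators of its level sets. Extend each indicator by Property 2.

For Property 4, give each path of the layered digraph that ends at a graph edge the weight of that edge. At each node, store the total weight of the paths starting there. A change to the digraph affects at most $\gamma_0$ of these totals. The total at the top node of $g$ is at most the new $\mathrm{cap}(g)$, so a top-down walk can select each path ending at $e$ with probability $w_e/\mathrm{cap}(g)$. Count the paths from $g$ to $e$ by searching upward. If $e\in O$ crosses $g$, accept it with the reciprocal of this count as probability. ∎

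We store each cut tree in standard dynamic tree structures (Sleator and Tarjan (1983), Alstrup et al. (2005)). These support connectivity, depth-first order, common ancestor, and path minimum queries in logarithmic time.

### 2.3 Canceling a Relaxed Positive Cut

We keep one cut tree for all of $F$. Let $\mathrm{out}(S)$ be the net flow of $x$ out of $S$, including fixed arcs. Call a tree edge *violated* if $|\mathrm{out}(S_g)|>\varepsilon\,\mathrm{cap}(g)$. By Property 1, $S_g$ or its complement is then a positive cut for the bounds $x\pm\varepsilon w$. Call $x$ *balanced* if no edge is violated.

A violated edge can be maintained with a top tree. Each cluster stores the total outflow of its inner nodes and a violated edge off its boundary path, if there is one. It also stores the extreme values of the prefix outflow $\pm\,\varepsilon\,\mathrm{cap}$ along that path. These data combine in constant time.

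A *cut step* takes a violated edge $g$ and puts
$$p=\mathrm{sign}(\mathrm{out}(S_g))\,\nabla\chi_{S_g}/\mathrm{cap}(g).$$
It calls Sample$(g)$ and pushes the returned arc $e$, if any, in the direction of $p_e$. This is a random push along $p$.

**Lemma 2.4** *Suppose that all fixed arcs are correct. Then a cut step changes $\Psi$ in expectation by at most $-\eta\varepsilon/2$. If instead $x$ is balanced and $v\equiv s$, then*
$$\langle v,x-x^*\rangle\ge\langle s,x-x^*\rangle-\varepsilon\gamma(\|v\|+\|s\|). \tag{5}$$

**Proof:** Since $x^*$ is a circulation that agrees with $x$ outside $F$, we have $\langle\nabla\chi_S,x-x^*\rangle=\mathrm{out}(S)$. In particular, a violated edge has positive capacity and $\langle p,x-x^*\rangle>\varepsilon$. Lemma 2.1 and $9\eta\le\varepsilon/2$ give the first claim.

For the second, write $v-s=\nabla y$ and extend $y$ by Property 3. Then
$$|\langle\nabla y,x-x^*\rangle|=\Bigl|\sum_g(\nabla y)_g\,\mathrm{out}(S_g)\Bigr|\le\varepsilon\gamma\|v-s\|. \qquad∎$$

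## 3 Computing Good Reduced Costs

We need one operation on a tree with capacities and a nonempty set of *terminals*. Take the smallest subtree containing the terminals, and declare its branch nodes to be terminals too. This at most doubles their number. The subtree now splits into *skeleton paths* between terminals. On each, choose an edge of minimum capacity as its *representative*. Deleting the representatives leaves exactly one terminal in each component of the tree.

### 3.1 Spanning Forests for Unknown Lengths

For a spanning forest $B$ and an edge $f$, let $B[f]$ be the path in $B$ between the ends of $f$.

**Lemma 3.1** *There is a $\beta=m^{o(1)}$ with the following property. Given a graph with $\mu=O(m)$ edges and positive weights $w$ of polynomially bounded ratio, we can generate $m^{o(1)}$ random spanning forests in $\mu\, m^{o(1)}$ time. For every fixed vector $d\ge0$, with probability at least $1-m^{-4}$ one of these forests $B$ satisfies*
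$$\sum_f w_f\bigl(d_f+d(B[f])\bigr)\le\beta\sum_fw_fd_f. \tag{6}$$
*The algorithm is not given $d$.*

**Proof:** We may assume that the graph is connected. The *load* of an edge of a spanning tree $B$ is the weight of its fundamental cut. Then
$$\sum_fw_f\,d(B[f])=\sum_{f\in B}d_f\,\mathrm{load}(f). \tag{7}$$
Put $\kappa=2^{\lceil\sqrt{\log m}\rceil}$. One trial on a graph with $n'>1$ nodes has three parts.

*Sparsify.* The sampling algorithm of Benczúr and Karger (2015) takes near-linear time and gives weights $w'$ with $\mathbb E\,w'=w$. With probability at least $9/10$, only $\mu'=O(n'\log m)$ edges remain and every cut is preserved within a factor of two. By (7), passing to $w'$ loses at most a factor of two. From now on loads refer to $w'$.

*Choose a tree.* Keep multipliers $p_f$, initially 1. Put $\hat p_f=p_f/\sum p+1/\mu'$, and give $f$ length $\hat p_f/w'_f$ and multiplicity $\lceil\mu'\hat p_f\rceil$. The near-linear algorithm of Abraham and Neiman (2019) gives a spanning tree of polylogarithmic average stretch in this multigraph.

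Let $r_f=\mathrm{load}(f)/w'_f$ on this tree, and $r_f=0$ elsewhere. By (7) applied to these lengths, the stretch bound says that $\sum_f\hat p_fr_f\le\lambda$ for some $\lambda=\log^{O(1)}m$. Call $f$ *heavy* if $r_f>\lambda\kappa$. There are at most $\mu'/\kappa$ heavy edges.

Multiply each $p_f$ by $1+\min(1,r_f/(\lambda\kappa))$ and repeat, producing $\nu=\lceil\kappa\log m\rceil$ trees. Each round multiplies $\sum p$ by at most $1+1/\kappa$. As $2^z\le1+z$ on $[0,1]$, each $f$ satisfies
$$\sum_{\text{rounds}}\min(1,r_f/(\lambda\kappa))\le\log_2\mu'+2\nu/\kappa.$$
So the average of $\min(r_f,\lambda\kappa)$ over the trees is $O(\lambda)$. Choose one tree uniformly.

*Contract.* Use the loads as capacities. Take the ends of the heavy edges as terminals, or any one node if there are no heavy edges. Delete the representatives. The resulting forest $B_0$ has no heavy edge and at most $\max(1,4\mu'/\kappa)$ components. Contract them, recursively find a spanning tree $B_1$, and return $B_0\cup B_1$.

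To analyze the trial, root each component of $B_0$ at its terminal. For $f\in B_0$, let $X_f$ be the set of nodes below $f$. In the chosen tree, $X_f$ is bounded by $f$ and possibly by one representative of no larger load. Hence $w'(\partial X_f)\le2\,\mathrm{load}(f)$. The quantity
$$D=\sum_{f\in B_0}d_f\,w'(\partial X_f)$$
therefore has conditional expectation $O(\lambda)\sum w'd$.

For an edge joining different components, let $d'_f$ be $d_f$ plus the $d$-distances from its ends to their roots. Routing through the roots gives
$$\sum w'd'\le\sum w'd+D,\qquad \sum_fw'_f\,d((B_0\cup B_1)[f])\le D+\sum_fw'_f\,d'(B_1[f]).$$
By Markov's inequality, with probability at least $1/2$ the sparsification succeeds and both $D$ and $\sum w'd'$ are $O(\lambda)\sum wd$.

The recursion has depth $O(\sqrt{\log m})$. So a trial achieves (6) with $\beta=(\log m)^{O(\sqrt{\log m})}$, with probability $2^{-O(\sqrt{\log m})}$. Run $2^{O(\sqrt{\log m})}\log m$ independent trials, and abandon any in which a sparsified graph is too large or disconnected. ∎

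We may assume that $\beta\ge\log^2m$.

### 3.2 Computing Reduced Costs of Small Norm

Let $O$ and $R$ be disjoint sets of free arcs, and let $T$ be a cut tree for $O$. Let $v$ be a vector whose entries on $R$ are known. Use the ends of the arcs of $R$ as terminals in $T$. The *core* is a graph on the terminals with two kinds of edges:

- each arc $e\in R$, with weight $w_e$ and value $v_e$;
- an edge for each skeleton path whose representative $g$ has positive capacity, oriented like $g$, with weight $w_g=\mathrm{cap}(g)$ and value 0. We call this a *tree edge* of the core and also denote it by $g$.

The core has $O(|R|)$ edges and is found with $O(|R|)$ dynamic tree operations.

A spanning forest $B$ of the core determines potentials $z$ under which its edges have reduced value zero. Let $\bar v_f$ be the reduced value of core edge $f$. Extend $z$ to $N$ by making it constant on each component of $T$ minus the representatives. We do not write this extension down, since any entry can be looked up in $O(\log m)$ time. We have
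$$(v+\nabla z)_e=\bar v_e\quad(e\in R),\qquad(\nabla z)_e=\sum_g\bar v_g\,(\nabla\chi_{S_g})_e\quad(e\in O), \tag{8}$$
where $g$ runs over the tree edges of the core.

Up to sign, $\bar v_f$ is the total value of the fundamental cycle of $f$. It is therefore also the signed sum, around that cycle, of the reduced values under *any* other potentials.

The procedure Reprice$(O,R,v)$ applies Lemma 3.1 to the core and keeps the forest minimizing $W=\sum_fw_f|\bar v_f|$. If $R$ is empty, it returns $z=0$ and $W=0$.

**Lemma 3.2** Reprice *takes $(1+|R|)m^{o(1)}$ time, and $\|v+\nabla z\|_{O\cup R}\le\|v\|_O+W$. For any $s\equiv v$ fixed before the call, with probability at least $1-m^{-3}$,*
$$W\le\beta\gamma\,(\|s\|_{O\cup R}+\|v\|_O).$$

**Proof:** The first inequality follows from (8) and Property 1.

For the second, write $s=v+\nabla y$ and extend $y$ by Property 3. Let $d_f$ be the absolute reduced value of $f$ under $y$. A representative has minimum capacity on its path, so
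$$\sum_fw_fd_f\le\|s\|_R+\gamma\|s-v\|_O.$$
Since $|\bar v_f|\le d_f+d(B[f])$, the claim follows from (6). ∎

### 3.3 Computing Sparse Reduced Costs

Call $(a,E)$ a *proxy* if $c\equiv a+b$ for some $b$ with $\|b\|_\infty\le E$. A proxy remains one when $F$ shrinks. For an integer $K\ge0$, let $\theta(K)$ be the $(K+1)$st largest value of $|c^*_e|$ over $F$, or zero if $|F|\le K$.

**Lemma 3.3** *Suppose that we maintain a cut tree for $F$ with unit weights. Given a proxy $(a,E)$ and an integer $0\le K\le 2m$, a procedure* Thin$(a,E,K)$ *takes $(1+K+|\mathrm{supp}\,a|)m^{o(1)}$ amortized time. With probability at least $1-m^{-3}$, it returns a proxy $(a',E')$ with*
$$|\mathrm{supp}\,a'|\le3\beta\gamma K,\qquad E'\le5m^3(E+\theta(K)).$$

**Proof:** All arc weights in this proof are 1. Put $R=F\cap\mathrm{supp}\,a$ and $O=F\setminus R$. Temporarily delete $R$ to get a cut tree for $O$, and form the core with values $a$.

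For each forest from Lemma 3.1, find the least $\xi\ge0$ such that the core edges with $|\bar v_f|>\xi$ have total weight at most $3\beta\gamma K$. Keep the forest with the smallest $\xi$, and call these edges *large*.

Let $a'$ equal $a+\nabla z$ on the large arcs of $R$ and on the arcs of $O$ that cross a large tree edge. Let it be zero elsewhere. With probability $1-O(m^{-4})$, we find all these crossing arcs by calling Sample$(g)$ $O(\mathrm{cap}(g)\log m)$ times for each large $g$. Property 1 gives the support bound.

The core has at most $2n$ nodes. By (8), each discarded entry of $a+\nabla z$ has absolute value at most $2n\xi$. Thus $(a',E')$ is a proxy for $E'=E+2n\xi$. It suffices to show that $\xi\le2n^2\theta'$, where $\theta'=E+\theta(K)$.

Since $a\equiv c^*-b$, there is a $y$ with $|(a+\nabla y)_e|\le\theta'$ on all but at most $K$ *exceptional* arcs. Sort the nodes by $y$, and split them into groups at every gap larger than $\theta'$. Values within a group differ by at most $n\theta'$. As $a=0$ on $O$, an arc of $O$ between different groups is exceptional.

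Apply Property 2 to each group, and *mark* the separating tree edges. Their total capacity is at most $2\gamma K$. Each component of $T$ minus the marked edges meets at most one group. So we can extend $y$ to $T$ with variation at most $n\theta'$ on each such component.

Call a core edge *bad* if it is an exceptional arc of $R$, or if its skeleton path contains a marked edge. The bad edges have total weight at most $3\gamma K$. Every other core edge has absolute reduced value at most $n\theta'$ under $y$.

Now use (6) with $d$ the indicator vector of the bad edges. In the resulting forest, the edges whose fundamental cycle contains a bad edge have total weight at most $3\beta\gamma K$. Every other edge has $|\bar v_f|\le2n\cdot n\theta'$, as required. ∎

A call to Reprice or Thin *fails* if the conclusion of its lemma does not hold. Each call uses fresh random bits, so the probability bounds hold conditionally on the past.

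## 4 A Scaling Phase

A phase starts with a balanced $x$, a scale $\Delta>0$, and a vector $a$ given by its nonzero entries. Section 5 ensures that $\varepsilon\gamma\le1/2$, and that some vector $s$, unknown to the algorithm, satisfies
$$s\equiv a,\qquad\|s-c^*/\Delta\|_\infty\le m^{-3},\qquad\|s\|_\infty\le21m^5. \tag{9}$$
Throughout this section we assume that, so far, all fixed arcs are correct and no call has failed for this $s$.

### 4.1 Windows and Cost Steps

Choose $L=\lceil\sqrt{\log m/\log(1+\beta\gamma)}\,\rceil$ and $\rho=2^{\lceil9(\log_2m)/L\rceil}$. Both $\rho$ and $M_0=(1+\beta\gamma)^{L+1}$ are $m^{o(1)}$.

The phase has a clock $\tau$, which starts at 0. Each arc has a *stamp*, the time of its latest push. At the start, arcs in the support of $a$ get stamp 0 and the others have stamp $-\infty$. For $0\le k\le L$, put
$$h_k=\rho^{-k},\qquad\tau_k=h_k\lfloor\tau/h_k\rfloor,\qquad O_k=\{e\in F:\mathrm{stamp}(e)\le\tau_k-h_k\}.$$
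Thus the weights in $O_k$ have been constant since the start of the previous window of length $h_k$.

Put $O_{L+1}=F$ and $R_k=O_k\setminus O_{k-1}$. The sets $O_k$ increase with $k$, and $a=0$ on $O_0$.

Let $v_0=a$. To *build level* $k\ge1$, we update that level's own cut tree to represent the current $O_{k-1}$, and call Reprice$(O_{k-1},R_k,v_{k-1})$. This gives $z_k$ and $W_k$, and it defines $v_k=v_{k-1}+\nabla z_k$ implicitly. The tree and core of a level stay frozen until its next build.

> **Scaling Phase:**
>
> While $\tau<1$ do:
>
> 1. For $k=1,\dots,L$, build level $k$ if $\tau=0$ or if $\tau_k$ has changed. Then build level $L+1$.
> 2. Put $W:=\sum_kW_k$. Let $\delta$ be the largest power of two with $\delta\le1$ and $\delta W\le1$.
> 3. *(Cost step.)* Make a random push along $\delta v_{L+1}$.
> 4. Make cut steps until $x$ is balanced.
> 5. Put $\tau:=\tau+\delta$. Stamp the arcs pushed in this iteration with $\tau$.
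>
> End.

The cost step works as follows. Choose at most one edge from all the cores, taking $f$ with probability $\delta w_f|\bar v_f|$, using the frozen weights. If $f$ is an arc, it is the candidate, with the sign of $\bar v_f$. If $f$ is a tree edge $g$, the candidate is the arc $e$ returned by Sample$(g)$, with the sign of $\bar v_g(\nabla\chi_{S_g})_e$. Push the candidate in that direction, unless it has been pushed since the level of $f$ was built.

**Lemma 4.1** *This is a random push along $\delta v_{L+1}$. At every cost step, $\|v_k\|_{O_k}\le W_1+\dots+W_k$ for all $k$.*

**Proof:** Building a level triggers builds of all higher-numbered levels. Hence the stamp thresholds defining $O_k$ and $O_{k-1}$ are constant between builds of level $k$. So the present $R_k$ and $O_{k-1}$ consist exactly of those members at the last build that have not been pushed since. Their weights are unchanged. The norm bound now follows from Lemma 3.2 by induction on $k$.

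Let $e\in F$, and let $k$ be least with $e\in O_k$. Consider the probability that $e$ is pushed up minus the probability that it is pushed down. Levels below $k$ contribute nothing to it. Level $k$ contributes $\delta w_e(v_k)_e$, which is zero if $k=0$. By (8) and Property 4, each level $k'>k$ contributes $\delta w_e(\nabla z_{k'})_e$. The sum is $\delta w_e(v_{L+1})_e$. ∎

For a cost step at time $\tau$, let $\Gamma=\|s\|$ under the weights at that step. We regard $\Gamma$ as a function of time that is constant on $[\tau,\tau+\delta)$, and we call $\delta\Gamma$ the *gain* of the step.

**Lemma 4.2** *A cost step changes $\Psi$ in expectation by at most $-\eta\delta\Gamma/2+2\eta\varepsilon\gamma$.*

**Proof:** By (2), (3) and (9), $\langle s,x-x^*\rangle\ge\Gamma-3/m$. Then (5) and Lemma 4.1 give
$$\langle v_{L+1},x-x^*\rangle\ge\Gamma/2-3/m-\varepsilon\gamma W.$$
Apply Lemma 2.1, using $\delta\le1$, $\delta W\le1$, $3/m\le\varepsilon/2$ and $9\eta\le\varepsilon/2$. ∎

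### 4.2 Bounding the Number of Cost Steps

A single cost step may gain almost nothing, because $W$ can reflect weights from long ago. The next lemma shows that this cannot happen on average.

**Lemma 4.3** *Put $M=6(L+1)(1+L\log_2\rho)M_0=m^{o(1)}$. Any initial sequence of cost steps in a phase with total gain $I$ has at most $M(1+I)$ steps. Every step has $\delta\ge h_L$.*

**Proof:** Let $\Gamma_k$ be the value of $\|s\|_{O_k}$ at the last build of level $k$, or zero if $R_k$ was empty then. Lemmas 3.2 and 4.1 give $W_k\le\beta\gamma(\Gamma_k+W_1+\dots+W_{k-1})$. Therefore
$$W\le M_0\sum_k\Gamma_k. \tag{10}$$
By (2) and (9), $\Gamma_k\le21m^7$. So $W\le m^9$, and $\delta\ge h_L$.

At a given step, call a level *fresh* if it was just built, and *stale* otherwise. For a fresh level, $\Gamma_k\le\Gamma$.

A stale level has $k\le L$. If $\tau_k=0$, then $R_k$ was empty and $\Gamma_k=0$. Otherwise, the arcs counted in $\Gamma_k$ had the same weights throughout $[\tau_k-h_k,\tau_k)$, and so
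$$h_k\Gamma_k\le\int_{\tau_k-h_k}^{\tau_k}\Gamma. \tag{11}$$

Call a step *regular* if $\delta\le h_k$ for every stale level $k$. Fix $k$, and sum $\delta\Gamma_k$ over the regular steps. Those at which level $k$ is fresh contribute at most $I$. Those at which it is stale, and which start in one given window of length $h_k$, have total duration at most $2h_k$. By (11), all stale steps together contribute at most $2I$.

Every step has $\delta W>1/2$, except possibly a final step with $\delta=1$. By (10), there are at most $1+6(L+1)M_0I$ regular steps.

Now consider an irregular step, with $\delta>h_k$ for a stale level $k$. The preceding step started in the same window, so its duration was less than $h_k$. Thus $\delta$ has at least doubled. Since $h_L\le\delta\le1$, at most $L\log_2\rho$ irregular steps occur in a row. The first step of the phase is regular, and the bound follows. ∎

**Lemma 4.4** *The amortized time for a phase is $m^{o(1)}$ times the sum of $|\mathrm{supp}\,a|$ and the number of its cut and cost steps.*

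**Proof:** That sum bounds the number of finite stamps issued. Keep the stamped arcs in order of their stamps, so that each $R_k$ can be listed directly.

The cut trees are kept from one phase to the next. A stamp causes at most one deletion and one later insertion at each level.

An arc in $R_k$ has stamp greater than $\tau-2h_{k-1}$. So for $k\le L$, one stamp places an arc in $R_k$ for at most $2\rho+1$ builds. All times are multiples of $h_L$, so a stamp places an arc in $R_{L+1}$ at most once. Each required entry of $v_{k-1}$ takes $O(L)$ lookups. Lemmas 2.3 and 3.2 now give the bound. ∎

## 5 The Full Algorithm

### 5.1 Choosing the Scales

Let $J=\lceil\log_2m\rceil$ and $Q=10m^3$. We keep proxies $(a^j,E_j)$ for $0\le j\le J$, with $(a^J,E_J)=(c,0)$.

> **Sampled Cut Canceling Algorithm:**
>
> Initialize $t:=0$ and $\Delta:=\infty$. Make cut steps until $x$ is balanced.
>
> Repeat:
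>
> 1. For $j=J-1,\dots,0$: if proxy $j$ does not yet exist, or if at least $2^j$ arcs have been fixed since it was computed, put $(a^j,E_j):=$ Thin$(a^{j+1},E_{j+1},2^{j+1})$.
> 2. Let $(0,\hat E)$ be the proxy returned by Thin$(a^0,E_0,0)$.
> 3. If $\hat E=0$, return any feasible integral circulation that agrees with the fixed arcs.
> 4. Put $\Delta:=\min(\Delta/2,\hat E)$. Let $j$ be least with $E_j\le\Delta/m^3$.
> 5. Run a Scaling Phase with $a:=a^j/\Delta$.
>
> End.

Step 3 is one maximum flow computation with polynomially bounded integer capacities. It takes $m^{1+o(1)}$ time with high probability (Chen et al. (2022)).

Call the run *sound* as long as no call has failed, all fixed arcs are correct, and the total gain of all cost steps is at most $m^2$. If a sound run stops at Step 3, then $c\equiv0$ on $F$. The returned circulation then has the same cost as $x^*$.

**Lemma 5.1** *In a sound run, after Step 2 we have*
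$$|\mathrm{supp}\,a^j|\le6\beta\gamma2^j,\qquad E_j\le Q^{J-j}\theta(2^j),\qquad\hat E\le Q^{J+1}\theta(0).$$
*All executions of Step 1 together take $m^{1+o(1)}$ time, plus $O(\log m)$ per phase.*

**Proof:** The support bound is in Lemma 3.3. For the error bound, use downward induction on $j$. When proxy $j$ is computed,
$$E_j\le5m^3(Q^{J-j-1}+1)\,\theta(2^{j+1})\le Q^{J-j}\theta(2^{j+1}).$$
Fewer than $2^j$ arcs have left $F$ since then. So the old value of $\theta(2^{j+1})$ is at most the present value of $\theta(2^j)$. One more use of Lemma 3.3 bounds $\hat E$.

Proxy $j$ is computed at most $1+m/2^j$ times, in $2^jm^{o(1)}$ time each. ∎

**Lemma 5.2** *In a sound run, every phase starts with*
$$\Delta/Q^{J+1}\le\theta(0)\le20m^5\Delta,$$
*and there is a vector $s$ satisfying (9).*

**Proof:** The lower bound follows from $\Delta\le\hat E$ and Lemma 5.1.

For the upper bound, suppose first that $\Delta=\hat E$. Then some $v\equiv c^*$ has $\|v\|_\infty\le\Delta$. Thus $\langle v,x-x^*\rangle\le2m^2\Delta$ and $\|v\|\le m^2\Delta$. As $x$ is balanced, (3) and (5) give $\|c^*\|\le5m^2\Delta$. Now use (2).

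Otherwise the previous phase had scale $2\Delta$. It lasted at least one unit of time and gained at most $m^2$, so one of its steps had $\Gamma\le m^2$. By (2), its vector $s$ had $|s_e|\le4m^5$ on all arcs that are still free. By (9), $\theta(0)\le10m^5\Delta$.

Finally, write $c\equiv a^j+b$ with $\|b\|_\infty\le\Delta/m^3$. Then $s=(c^*-b)/\Delta$ satisfies (9). ∎

The next lemma is what removes the dependence on the costs.

**Lemma 5.3** *A sound run has $O(m\log^2m)$ phases. The sum of $|\mathrm{supp}\,a|$ over these phases is $m^{1+o(1)}$.*

**Proof:** Call an arc *active* in a phase if
$$\frac{\Delta}{m^3Q^{J+1}}\le|c^*_e|\le20m^5\Delta.$$
The scale at least halves between phases, so an arc is active in $O(\log^2m)$ phases. By Lemma 5.2, each phase has an active arc. This proves the first claim.

If Step 4 chooses $j>0$, then $\Delta/m^3<E_{j-1}\le Q^J\theta(2^{j-1})$. So more than $2^{j-1}$ arcs are active. Hence, for every choice of $j$, $|\mathrm{supp}\,a|$ is at most $12\beta\gamma$ times the number of active arcs. Summing over the phases proves the second claim. ∎

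### 5.2 Convergence

The number $M$ of Lemma 4.3 does not depend on $\varepsilon$ or $\eta$. We now set $\varepsilon=1/(8\gamma M)$.

**Theorem 5.4** *Suppose that the problem is feasible and has integer bounds in $[-m,m]$. With probability at least $2/3$, Sampled Cut Canceling returns an optimal circulation within $m^{1+o(1)}$ operations.*

**Proof:** Let $X$ and $Y$ be the numbers of cut steps and cost steps so far, and let $I$ be the total gain. Define
$$Z=\Psi+2\Lambda+\frac{\eta\varepsilon}2X+\frac\eta2I-2\eta\varepsilon\gamma Y.$$
Stop this process when the algorithm ends or the run ceases to be sound. By Lemmas 2.4 and 4.2 it is a supermartingale, with initial value $2\Lambda$.

Let $P$ be the number of phases begun. Lemma 4.3 gives $Y\le M(P+I)$, so $2\eta\varepsilon\gamma Y\le\eta(P+I)/4$. Lemma 5.3 and $\eta\le1/\log^2m$ give $\eta P/4\le\Lambda$. These bounds also cover the last step before stopping, since that step began in a sound state. Hence
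$$Z\ge(\Psi+\Lambda)+\frac{\eta\varepsilon}2X+\frac\eta4I\ge0. \tag{12}$$

By the maximal inequality for non-negative supermartingales, with probability at least $9/10$ we have $Z<20\Lambda$ at all times. On this event, (4) and (12) show that no arc is fixed incorrectly, and that
$$X\le\frac{40\Lambda}{\eta\varepsilon},\qquad I\le\frac{80\Lambda}{\eta}\le m^2.$$
So the run can lose soundness only through a failed call, and $X$, $I$ and $Y$ are all $m^{1+o(1)}$.

There are then $m^{1+o(1)}$ calls to Reprice and Thin. The probability that any of them fails is $o(1)$. Otherwise the run stays sound and must end at Step 3 with an optimal circulation. Lemmas 4.4, 5.1 and 5.3 bound its time. ∎

Two implementation points remain. A random choice with given real probabilities is made exactly, by comparing their prefix sums with a uniform random number whose bits are generated on demand. With high probability $O(\log m)$ bits suffice.

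Also, each call to Thin or Reprice forms integer combinations of its input values with polynomially bounded coefficients. Such calls are nested only $O(\log m)$ deep, and $\Delta$ is halved $O(m\log^2m)$ times. So all numbers have polynomial size when the costs are rational.

### 5.3 Certificates and General Bounds

We first show how to certify an answer.

**Lemma 5.5** *Given an optimal circulation for a problem with real costs and any bounds, we can find optimal node potentials in $m^{1+o(1)}$ operations with probability at least $2/3$.*

**Proof:** Take the residual network and add a root $r$. For each node $i$, add arcs $r\to i$ and $i\to r$ of cost zero. Give the arcs into $r$ bounds $[1,1]$, and all other arcs bounds $[0,n]$. Solve this problem by Theorem 5.4.

The residual network has no negative cycle. So, ignoring the arcs into $r$, the distances $\pi_i$ from $r$ exist. A feasible flow costs $\sum_i\pi_i$ plus a sum of flows times non-negative reduced costs. A shortest path tree gives a feasible flow for which this last sum is zero.

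Hence, in an optimal flow, every arc that carries flow and does not enter $r$ has reduced cost zero. Each node is reachable from $r$ along such arcs, so a graph search recovers $\pi$. ∎

Feasibility and complementary slackness can be checked in $O(m)$ operations. We run Theorem 5.4 and Lemma 5.5 under their time limits, and restart if either runs over or the check fails. The expected number of attempts is $O(1)$, and an accepted answer is always correct.

It remains to allow large bounds. We round them outward, as in the pure scaling algorithm of Shigeno, Iwata, and McCormick (2000). Let $(P_k)$ be the problem with bounds $\lfloor l/2^k\rfloor$ and $\lceil u/2^k\rceil$. The following proximity argument is standard.

**Lemma 5.6** *If $x'$ is an integral optimum of $(P_{k+1})$ and $(P_k)$ is feasible, then $(P_k)$ has an integral optimum $x$ with $\|x-2x'\|_\infty\le m$.*

**Proof:** The circulation $2x'$ is optimal for the doubled bounds of $(P_{k+1})$. These are looser than the bounds of $(P_k)$ by at most one.

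Choose an integral optimum $x$ of $(P_k)$ nearest to $2x'$ in the $\ell_1$ norm. Decompose $x-2x'$ conformally into unit cycles. Adding any one of them to $2x'$ respects the doubled bounds, so each has non-negative cost. By the choice of $x$, subtracting any one of them from $x$ must violate a bound of $(P_k)$.

So each cycle contains an arc where $x$ is at a bound and $2x'$ is one unit beyond it. Such an arc lies on only one of the cycles. Thus there are at most $m$ cycles. ∎

**Proof of Theorem 1.1:** Solve $(P_k)$ for $k=\lceil\log_2U\rceil,\dots,0$. The first problem has bounds in $[-1,1]$. By Lemma 5.6, each later one reduces to a problem for $x-2x'$ with integer bounds in $[-m,m]$.

Test each reduced problem for feasibility with a maximum flow, certified by a minimum cut. If one is infeasible, then so is $(P_k)$, and hence so is the original problem. Otherwise, Theorem 5.4 and Lemma 5.5 give a certified optimum of $(P_k)$ in $m^{1+o(1)}$ expected operations. The binary expansions of the bounds take $O(m\log U)$ operations in total. ∎

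**Proof of Corollary 1.2:** The matching and transportation problems are instances of MCF with $O(m)$ arcs and $U=m^{O(1)}$. A most negative node-disjoint family of cycles is an optimal assignment in the bipartite network of Section 3.2 of Shigeno, Iwata, and McCormick (2000).

A network has a negative cycle exactly when its minimum cost circulation with bounds $[0,1]$ has negative cost. If there is no negative cycle, the zero circulation is optimal. Optimal potentials then make all lengths non-negative, and Dijkstra's algorithm applies. ∎

## 6 Practical Potential and Future Directions

The algorithm is of theoretical interest only. Its $m^{o(1)}$ factor contains the quality of the cut trees raised to a growing power, and we do not expect it to compete with the Hungarian method on realistic inputs. Lemma 3.3 may be useful in other scaling algorithms, since it compresses real costs without knowing which arcs matter at the current scale.

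The proof treats costs and capacities differently. Integrality of the capacities lets us fix an arc once its flow is within $m^{-3}$ of a bound, and this limits the range of $\Psi$ to $O(m\log m)$. With real capacities that limit is lost. Theorem 1.1 is therefore not a strongly polynomial bound for general MCF, and Orlin's (1993) bound is better when $\log U$ is very large.

Randomization enters both in the pushes and in Lemma 3.1. A deterministic version would need, in particular, a replacement for forests that are good for an unknown length function. We have also not treated minimum mean cycles or non-bipartite matching, which have constraints other than flow conservation.
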